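\documentclass{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HTV}{\mathrm{HTV}}
\newcommand{\Hs}[1]{\mathrm{H}\{#1\}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dep}{dep}

\title{Counting the Linear Regions Needed to Attain the Hessian-Schatten Total Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we quantify the relation between the Hessian-Schatten total variation (HTV) and the number of linear regions of continuous and piecewise-linear (CPWL) functions. These functions are known to be dense in energy for the nuclear-norm HTV, but the existing theorems give no rate. We show that every function of finite HTV on a bounded convex domain of $\R^d$ lies within $L_1$-distance $O(N^{-1/d}\log^9N)$ of a CPWL function with $N$ regions and no larger HTV. We then prove that the exponent $1/d$ is optimal for $d=6$ and for all $d\ge8$, even for smooth targets. In these dimensions, forbidding an increase of the HTV halves the classical exponent $2/d$. The classical rate already fails for every $d\geq3$, because the positive and negative eigenspaces of a Hessian need not be integrable. Finally, we apply both bounds to regularized learning.
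\end{abstract}
\textbf{Key words:} Hessian-Schatten total variation, linear regions, density in energy, approximation rates, Lie brackets.

\section{Introduction}
A regularized learning scheme selects a mapping $f$ on a domain $\Omega\subset\R^d$ by minimizing a cost
\begin{equation}\label{Eq:Cost}
J(f)=\mathcal E(f)+\lambda\,\HTV(f),
\end{equation}
where $\mathcal E$ measures the misfit to the data. The regularizer considered here is the Hessian-Schatten total variation (HTV) of Aziznejad, Campos, and Unser \cite{ACU}. Their main theorem expresses the HTV of a continuous and piecewise-linear (CPWL) function as the sum of its changes of slope, weighted by the areas of the facets. On this basis, they interpret the HTV as a convex surrogate for the number of linear regions.

The strongest support for this interpretation has come from two density theorems. Ambrosio, Aziznejad, Brena, and Unser \cite[Theorem 21]{AABU} showed that every function of finite HTV on a square is a limit of CPWL functions, with convergence of the nuclear-norm HTV. Ambrosio, Brena, and Conti \cite[Theorem 2.4]{ABC} proved this in $L_1$ on cubes of any dimension, by interpolating on meshes that follow the eigenvectors of the Hessian. Babadjian and Iurlano \cite{BI} obtained analogues for vector fields. The importance of principal directions is also known for polyhedral surfaces and Michell trusses \cite{KPWP,PKDWP}.

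These density theorems do not say how many regions are needed. If the HTV is allowed to grow, then finite elements \cite{Cle} give the $L_1$ error $O(N^{-2/d})$ with $N$ regions; see \cite{Uns} for second-order bounds with conic splines. Such estimates do not preserve the HTV and, therefore, do not control the optimality gap in \eqref{Eq:Cost}.

In this paper, we study approximation by CPWL functions with $N$ regions whose HTV does not exceed that of the target. We establish the following results.
\begin{enumerate}
\item The error is $O(N^{-1/d}\log^9N)$, uniformly over the unit ball of the HTV, on every bounded convex domain (Theorem \ref{Thm:Upper}). This implies \cite[Theorem 2.4]{ABC}, which we do not use.
\item The exponent $1/d$ cannot be improved if $d=6$ or $d\ge8$, whatever the shapes of the regions (Theorem \ref{Thm:Lower}).
\item The classical rate $N^{-2/d}$ is out of reach for every $d\ge3$ (Theorem \ref{Thm:Lower}).
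\end{enumerate}
For $d\in\{2,3,4,5,7\}$, our upper and lower exponents do not match.

Section \ref{sec:prelim} collects the preliminaries. We present the upper bound in Section \ref{sec:upper} and the lower bound in Section \ref{sec:lower}, and return to \eqref{Eq:Cost} in Section \ref{sec:usage}. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
Let $d\ge2$ and let $\Omega\subset\R^d$ be bounded, open, and convex. We assume without loss of generality that $0\in\Omega$ and set $\Omega_t=(1-t)\Omega$. The constants $C$, and those implied by $\lesssim$, $\asymp$, and $O(\cdot)$, depend only on $d$ and $\Omega$.

\subsection{Symmetric Matrices}
For a symmetric matrix $G$, we write $G[v]=v^TGv$. We denote by $\|G\|$ its spectral norm and by $G_\pm$ its positive and negative parts, so that $G=G_+-G_-$ and $\|G\|_{S_1}=\Tr(G_++G_-)$. A scalar added to a matrix stands for a multiple of the identity. If $\alpha$ is positive definite, then $G=O(\alpha)$ means that $|G[v]|\lesssim\alpha[v]$ for all $v$. This implies that $|v^TGv'|\lesssim\sqrt{\alpha[v]\alpha[v']}$.

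\subsection{Hessian-Schatten Total Variation}
Let $\Hs f$ be the distributional Hessian of $f$. For an open set $U$, we define
\[
\HTV(f;U)=\sup\{\langle\Hs f,\sigma\rangle:\ \sigma\in C_c^\infty(U;\R^{d\times d}),\ \sup_x\|\sigma(x)\|\le1\}
\]
and $\HTV(f)=\HTV(f;\Omega)$. This is the seminorm $\HTV_1$ of \cite{ACU}. For the other Schatten norms, density in energy is false \cite[Remark 22]{AABU}.

If $\HTV(f)<\infty$, then $\Hs f$ is a measure whose variation in the norm $S_1$ is $\HTV(f;\cdot)$ \cite[Proposition 9]{AABU}. By diagonalizing its polar density, we can write
\begin{equation}\label{Eq:Polar}
\langle\Hs f,\sigma\rangle=\int\sigma(y)[\nu]\dd\mu(y,\nu),
\end{equation}
where $\mu$ is a signed measure on $\Omega\times\mathbb S^{d-1}$ and the first marginal of $|\mu|$ is $\HTV(f;\cdot)$. By Poincar\'e's inequality, $\|f\|_{W^{1,1}(\Omega)}\lesssim\HTV(f)$ after subtraction of an affine function. For $0\le t\le1/2$, the dilation $f_t(x)=(1-t)^{d-2}f((1-t)x)$ satisfies
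\begin{equation}\label{Eq:Dil}
\HTV(f_t)=\HTV(f;\Omega_t),\qquad\|f_t-f\|_{L_1(\Omega)}\lesssim t\|f\|_{W^{1,1}(\Omega)}.
\end{equation}

\subsection{Continuous and Piecewise-Linear Mappings}
We denote by $\Sigma_N$ the set of continuous functions on $\Omega$ that are affine on each cell of a partition into at most $N$ convex polyhedra (intersected with $\Omega$). On a facet $S$ between two cells, let $\nu_S$ be a unit normal, $j_S$ the jump of the normal derivative, and $|S|=H^{d-1}(S)$ the area.

\begin{theorem}[Aziznejad, Campos, and Unser \cite{ACU}]\label{Thm:ACU}
For $g\in\Sigma_N$, we have that $\Hs g=\sum_Sj_S\,\nu_S\nu_S^T\,H^{d-1}|_S$ and $\HTV(g)=\sum_S|j_S||S|$.
\end{theorem}
In particular, the HTV of a CPWL function is the total variation of the scalar measure $\Delta g$.

\section{Approximation Without Increase of the HTV}\label{sec:upper}
\begin{definition}
For $f$ with $\HTV(f)<\infty$, the constrained approximation error is
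\[
E_N(f)=\inf\{\|f-g\|_{L_1(\Omega)}:\ g\in\Sigma_N,\ \HTV(g)\le\HTV(f)\}.
\]
\end{definition}

\begin{theorem}\label{Thm:Upper}
For every $f$ with $\HTV(f)<\infty$ and every $N\ge2$, we have that
\[
E_N(f)\le C\,N^{-1/d}(\log N)^9\,\HTV(f).
\]
\end{theorem}

The proof smooths $f$ and then discretizes it with a mesh size $h$. We always take $h$ below a threshold that depends only on $d$ and $\Omega$, and $o(1)$ refers to $h\to0$. Let $\varrho\in C^\infty(\Omega)$ be a regularized distance, so that $\varrho\asymp\dist(\cdot,\partial\Omega)$ and $|\nabla^j\varrho|\lesssim\varrho^{1-j}$ for $j\le3$ \cite[Chapter VI, Theorem 2]{Ste}. We set
\[
\Lambda=(d+1)\log(1/h),\quad\tau=\Lambda^7h,\quad U=\Omega_\tau,\quad\delta=\sqrt{h\varrho},\quad\omega=h/\varrho .
\]
The function $\delta$ is the smoothing radius. On $U$, we have that
\begin{equation}\label{Eq:Scales}
\frac h\delta=\frac\delta\varrho=\sqrt\omega,\qquad h\lesssim\omega\lesssim\Lambda^{-7},\qquad|\nabla^j\delta|\lesssim\delta\varrho^{-j}\quad(j\le3).
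\end{equation}
The next notion is modeled on the slowly varying metrics of \cite[Chapter 18]{Hor3}.

\begin{definition}
A tame splitting of $F\in C^\infty(U)$ is a pair of smooth positive-definite matrix fields $A,B$ on $U$ such that
\[
\Hs F=A-B,\qquad\delta\,\partial_eA=O(A),\qquad\delta\,\partial_eB=O(B)
\]
for all unit vectors $e$. Its density is $m=\Tr(A+B)$.
\end{definition}

\begin{proposition}[\textbf{Smoothing}]\label{Prop:Smooth}
If $\HTV(f)=1$ and $\|f\|_{W^{1,1}(\Omega)}\lesssim1$, then there exists $F\in C^\infty(U)$ with a tame splitting such that
\[
\|F-f\|_{L_1(U)}\lesssim\Lambda^8h,\qquad\int_U(1+\Lambda^{13/2}\omega)\,m\le1+C\Lambda^3h.
\]
\end{proposition}

\begin{proposition}[\textbf{Discretization}]\label{Prop:Disc}
If $F$ has a tame splitting, then there exists a CPWL function $g$ on $\Omega_{3\tau}$ with $O((\Lambda/h)^d)$ convex regions such that
\[
\|g-F\|_{L_1(\Omega_{3\tau})}\lesssim h\int_Um,\qquad\HTV(g;\Omega_{3\tau})\le\int_U(1+C\Lambda^6\omega)\,m.
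\]
\end{proposition}

The proofs are in Appendices \ref{App:Smooth} and \ref{App:Disc}. The essential feature of Proposition \ref{Prop:Disc} is that the relative loss $\omega=(h/\delta)^2$ is quadratic. Layers of width $h$ between differently oriented meshes of diameter $\delta$ would give only $h/\delta$.

The idea is as follows. The field $\Hs F_+$ is generally not a Hessian, but it is close to one on each small ball. By telescoping over a chain of nested balls, we write it, up to a small error, as the Hessian of a sum of convex functions. Each of them is replaced by a maximum of tangent planes, and different chains are glued by a further maximum, which creates only convex kinks. Gluing at scale $r$ has a relative cost of about $(h/r)^2$. However, it affects only a convex function whose relative size is about $(r/\delta)^2$, apart from an error that the smoothing has already paid for.

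\begin{proof}[Proof of Theorem \ref{Thm:Upper}]
The claim is homogeneous and is unaffected by affine terms. We may thus assume that $\HTV(f)=1$ and $\|f\|_{W^{1,1}}\lesssim1$. For bounded $N$, we approximate $f$ by zero. Otherwise, let $h=C_0N^{-1/d}\log N$, so that $\Lambda\lesssim\log N$. For a large constant $C_0$, the two propositions give $g$ with at most $N$ regions. By \eqref{Eq:Dil}, its dilation $g_{3\tau}\in\Sigma_N$ satisfies $\|g_{3\tau}-f\|_{L_1(\Omega)}\lesssim\Lambda^8h$ and $\HTV(g_{3\tau})\le1+C\Lambda^3h$. Division by $1+C\Lambda^3h$ enforces the constraint and adds $O(\Lambda^3h)$ to the error.
\end{proof}

\section{Optimality of the Exponent}\label{sec:lower}
\subsection{Calibrated Saddles}
Suppose that $f$ is smooth and that $\Hs f$ is invertible near a point. Let $E_\pm(x)$ be its positive and negative spectral subspaces, with orthogonal projectors $P_\pm(x)$. Let $V_+(x)$ be the span of the vectors $P_+[Y,Y'](x)$, where $Y,Y'$ are smooth sections of $E_-$ and $[\cdot,\cdot]$ is the Lie bracket. We define $V_-$ by exchanging the signs and set $V=V_+\oplus V_-$. The space $V$ measures the failure of $E_\pm$ to be integrable. With $a=\lfloor d/2\rfloor$ and $b=d-a$, let
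\[
k_d=\min\left\{a,\tbinom b2\right\}+\min\left\{b,\tbinom a2\right\}.
\]

\begin{proposition}[\textbf{Calibrated Saddle}]\label{Prop:Saddle}
There exist $f^*\in C_c^\infty(\Omega)$ with $\HTV(f^*)=1$ and a symmetric field $\sigma\in C_c^\infty(\Omega;\R^{d\times d})$ with the following properties.
\begin{enumerate}
\item Everywhere, $\|\sigma\|\le1$ and $\Tr(\sigma\Hs{f^*})=\|\Hs{f^*}\|_{S_1}$.
\item On some ball, $\Hs{f^*}$ is invertible, $\sigma=P_+-P_-$, the dimensions of $V_\pm$ are constant, and $\dim V=k_d$.
\end{enumerate}
\end{proposition}
The construction is given in Appendix \ref{App:Saddle}. We fix one such pair for each $\Omega$.

\subsection{The Lower Bound}
\begin{theorem}\label{Thm:Lower}
For all $N\ge1$, we have that $E_N(f^*)\gtrsim N^{-2/(d+k_d)}$. In particular, if $d=6$ or $d\ge8$, then $k_d=d$ and, for $N\ge2$,
\[
N^{-1/d}\lesssim\sup_{\HTV(f)\le1}E_N(f)\lesssim N^{-1/d}(\log N)^9.
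\]
\end{theorem}
The proof, in Appendix \ref{App:Lower}, bounds from below the number of distinct gradients of the approximant. Hence, nonconvex or disconnected regions would not help. The exponents compare as follows.
\[
\begin{array}{l|ccccccc}
d&2&3&4&5&6&7&\ge8\\\hline
\text{without constraint}&1&2/3&1/2&2/5&1/3&2/7&2/d\\
\text{at most (Theorem \ref{Thm:Lower})}&1&1/2&1/3&1/4&1/6&2/13&1/d\\
\text{at least (Theorem \ref{Thm:Upper})}&1/2&1/3&1/4&1/5&1/6&1/7&1/d
\end{array}
\]

\section{Illustration of Usage}\label{sec:usage}
Consider \eqref{Eq:Cost} with a data term that is $L$-Lipschitz on $L_1(\Omega)$. An example is a Lipschitz loss applied to finitely many local averages of $f$. Theorem \ref{Thm:Upper} gives, for every $f$ of finite HTV and every $\lambda>0$, that
\[
\inf_{g\in\Sigma_N}J(g)\le J(f)+CL\,N^{-1/d}(\log N)^9\,\HTV(f).
\]
This bounds the price of restricting the search to models with $N$ regions.

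Conversely, take $\lambda=1$ and $\mathcal E(g)=L\|g-f^*\|_{L_1}$ with $L=1+\|\operatorname{div}\operatorname{div}\sigma\|_{L_\infty}$. Let $g\in\Sigma_N$ and $\epsilon=J(g)-J(f^*)$. Testing with $\sigma$ shows that $\HTV(g)\ge1-(L-1)\|g-f^*\|_{L_1}$. Hence, $\|g-f^*\|_{L_1}\le\epsilon$, and also $\HTV(g)\le1+\epsilon$. Theorem \ref{Thm:Lower}, applied to $g/(1+\epsilon)$, then yields $\epsilon\gtrsim N^{-2/(d+k_d)}$. The worst-case optimality gap therefore also has the exponent $1/d$ when $d=6$ or $d\ge8$.

\section{Conclusion}
We have obtained a uniform rate for the density in energy of CPWL functions and shown that its exponent is optimal for $d=6$ and $d\ge8$. In these dimensions, an accuracy $\epsilon$ requires $\epsilon^{-d+o(1)}$ regions in the worst case when the HTV may not increase, while $O(\epsilon^{-d/2})$ regions suffice without this constraint. We have not tried to optimize the power of the logarithm. Whether a logarithm is necessary remains open, as does the exact exponent for $d\in\{2,3,4,5,7\}$.

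\appendix
\section{Proof of Proposition \ref{Prop:Smooth}}\label{App:Smooth}
\begin{proof}
\textbf{Step 1: Gain Near the Boundary.} Let $\dep(y)=\sup\{t<1:y\in\Omega_t\}$, which is comparable to $\varrho(y)$. Let $t_i=2^i\tau$ and $\tilde f=\sum2^{-i}f_{t_i}$, where the sum is over $i\ge1$ with $t_i\le1/2$. It has $O(\Lambda)$ terms and total weight $1-O(\tau)$. By \eqref{Eq:Dil}, $\|\tilde f-f\|_{L_1}\lesssim\Lambda\tau$. We claim that the measure $\mu$ associated with $\tilde f$ by \eqref{Eq:Polar} satisfies
\begin{equation}\label{Eq:Gain}
\int\Big(1+\frac13\min\Big\{1,\frac\tau{\dep(y)}\Big\}\Big)\dd|\mu|(y,\nu)\le1.
\end{equation}
The measure $\HTV(f_t;\cdot)$ is the image of $\HTV(f;\cdot)|_{\Omega_t}$ under $y\mapsto y/(1-t)$, and $\dep(y/(1-t))\ge\dep(y)-t$. Given $y$, let $j$ be the largest index in the sum with $t_j<\dep(y)$. (If there is none, then $y$ contributes nothing.) For $i<j$, we have that $\dep(y)-t_i\ge2^{j-1}\tau$. The total weight given to $y$ is thus at most
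\[
(1-2^{-j})+\tfrac13\,2^{1-j}+\tfrac13\,2^{-j}=1,
\]
which proves \eqref{Eq:Gain}.

\textbf{Step 2: Mollification.} Let $\chi$ be smooth and nonincreasing, with $\chi=1$ on $(-\infty,-1]$ and $\chi=0$ on $[0,\infty)$. Let $\rho$ be the probability density proportional to $\exp(-\sqrt{1+|z|^2})\,\chi(|z|-\Lambda)$. Let $\tilde\rho$ be the compactly supported radial function with $\nabla\tilde\rho=-z\rho$. Both vanish for $|z|\ge\Lambda$, and
\[
|\nabla\rho|\lesssim\rho+h^{d+1},\qquad0\le\tilde\rho\lesssim\Lambda\rho.
\]
Since $\Lambda\delta=o(\varrho)$ on $U$, we can define there
\[
F(x)=\int\tilde f(x+\delta(x)z)\rho(z)\dd z.
\]
We also have that $\Lambda|\nabla\delta|=o(1)$ on the convex set $U$. Hence, for $|z|\le\Lambda$, the map $x\mapsto x+\delta(x)z$ is injective on $U$ with Jacobian at least $1/2$. In Taylor's formula for $F-\tilde f$, the linear term integrates to zero. The integral remainder then gives
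\[
\|F-\tilde f\|_{L_1(U)}\lesssim\sup\delta^2\int|z|^2\rho\dd z\;\HTV(\tilde f)\lesssim h,
\]
first for smooth $\tilde f$ and then by approximation. This proves the first estimate.

\textbf{Step 3: The Splitting.} From now on, let $z=(y-x)/\delta(x)$, $K=\delta(x)^{-d}\rho(z)$, and $\xi=\nu+(z\cdot\nu)\nabla\delta(x)$. The chain rule and one integration by parts in $z$ give
\[
\Hs F=A_0-B_0+G,\qquad G=\delta\,\Hs\delta\int\delta^{-d}\tilde\rho(z)\dd\mu,
\]
where $A_0=\int K\xi\xi^T\dd\mu_+$ and $B_0=\int K\xi\xi^T\dd\mu_-$. Let $m_0=\int K\dd|\mu|$. By \eqref{Eq:Scales} and $\delta\ge h$, we have for $|z|\le\Lambda$ that
\[
\delta|\nabla_xz|\lesssim1,\qquad\delta|\nabla_xK|\lesssim K+h,\qquad\delta|\nabla_x\xi|\lesssim\sqrt\omega,\qquad|\xi|\le2.
\]
It follows that $\delta|\nabla m_0|\lesssim m_0+h$, that $\|G\|+\delta\|\partial_eG\|\lesssim\Lambda\omega m_0$, and that
\[
\delta|\partial_eA_0[v]|\lesssim A_0[v]+(\omega m_0+h)|v|^2,
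\]
with the same bound for $B_0$. Let $s=\Lambda^2\omega(m_0+1)$, so that $\delta|\nabla s|\lesssim s$ and $\|G\|\le s/2$. Then, $A=A_0+G+s$ and $B=B_0+s$ form a tame splitting, with
\[
m\le\int K|\xi|^2\dd|\mu|+Cs.
\]

\textbf{Step 4: The Mass.} Fix $(y,\nu)$ and consider the points $x\in U$ with $|z|\le\Lambda$. They satisfy $\omega(x)\asymp\omega(y)$ and $\nabla\delta(x)=\nabla\delta(y)+O(\Lambda\omega(y))$. If such points exist, then $\omega(y)\lesssim\Lambda^{-7}\min\{1,\tau/\dep(y)\}$. The map $x\mapsto z$ is injective on them, and its Jacobian has absolute value $\delta^{-d}(1+z\cdot\nabla\delta(x))$. Moreover,
\[
\frac{|\xi|^2}{1+z\cdot\nabla\delta(x)}\le1+2(z\cdot\nu)(\nu\cdot\nabla\delta(y))-z\cdot\nabla\delta(y)+C\Lambda^2\omega(y).
\]
The right-hand side is positive for all $|z|\le\Lambda$, and its linear part has zero mean under $\rho$. Hence, $\int_UK|\xi|^2\dd x\le1+C\Lambda^2\omega(y)$ and, likewise, $\int_UK\dd x\le2$. We conclude that
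\[
\int_U(1+\Lambda^{13/2}\omega)m\le\int\Big(1+C\Lambda^{-1/2}\min\Big\{1,\frac\tau{\dep(y)}\Big\}\Big)\dd|\mu|+C\Lambda^2\int_U\omega.
\]
The second estimate now follows from \eqref{Eq:Gain} and $\int_U\omega\lesssim\Lambda h$.
\end{proof}

\section{Proof of Proposition \ref{Prop:Disc}}\label{App:Disc}
Let $M=\Hs F$ and define
\begin{equation}\label{Eq:Gamma}
\gamma=m-\|M\|_{S_1}=2\min_P\big(\Tr(P^\perp A)+\Tr(PB)\big),
\end{equation}
where $P$ ranges over the orthogonal projectors and $P^\perp=1-P$. The minimum is attained at the projector onto the positive spectral subspace of $M$, and $0<\gamma\le m$. For this projector, $2A[P^\perp v]+2B[Pv]\le\gamma|v|^2$ and $A[Pv]=M_+[v]+B[Pv]$. It follows that $A\le2M_++\gamma$ and $M_+\le2A+\gamma$. Therefore, as quadratic forms,
\[
\alpha:=M_++\gamma\asymp A+\gamma,\qquad\beta:=M_-+\gamma\asymp B+\gamma.
\]
We denote open balls by $\mathcal B(c,r)$. For $c_1\in\overline{\Omega_{2\tau}}$, the ball $\mathcal B(c_1,\delta(c_1))$ lies in $U$. On it, the logarithms of $\delta$, $\omega$, $A[v]$, $B[v]$, and $m$ are $O(1/\delta(c_1))$-Lipschitz. The same holds for $\gamma$ by \eqref{Eq:Gamma}. Hence, these quantities, as well as $\alpha$ and $\beta$, are comparable on the ball to their values at $c_1$.

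\begin{lemma}\label{Lem:Pot}
Let $\delta,m,\gamma,\alpha$ be evaluated at $c_1\in\overline{\Omega_{2\tau}}$. Let $c,z\in\mathcal B(c_1,\delta/4)$ and $\epsilon=|z-c|/\delta$. With $P$ the projector onto the positive spectral subspace of $M(c)$, define
\[
u_c(x)=F(c+P(x-c)),\qquad Z_c=M_+-\Hs{u_c}.
\]
Then, $M_+(z)-M_+(c)=O(\epsilon\alpha)$, $Z_c(z)=O(\epsilon\alpha)$, and $\|Z_c(z)\|\lesssim\epsilon\sqrt{\gamma m}$.
\end{lemma}
\begin{proof}
On $\mathcal B(c_1,\delta)$, tameness gives for unit vectors $e$ that
\begin{equation}\label{Eq:dM}
\delta\,|v^T\partial_eM\,v'|\lesssim\sqrt{\alpha[v]\alpha[v']}+\sqrt{\beta[v]\beta[v']}.
\end{equation}
Let $D_\pm=M_\pm(z)-M_\pm(c)$. Let $(\lambda_i,e_i)$ and $(\lambda_j',e_j')$ be orthonormal eigensystems of $M(z)$ and $M(c)$. We use the classical divided-difference identity
\[
e_i^TD_+e_j'=t_{ij}\,e_i^T(M(z)-M(c))e_j',\qquad t_{ij}=\frac{(\lambda_i)_+-(\lambda_j')_+}{\lambda_i-\lambda_j'}\in[0,1],
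\]
with $t_{ij}=0$ if $\lambda_i=\lambda'_j$. We have that $\alpha[e_i]\asymp(\lambda_i)_++\gamma$ and $\beta[e_i]\asymp(\lambda_i)_-+\gamma$, and similarly for $e_j'$. We claim that $t_{ij}^2\beta[e_i]\beta[e_j']\lesssim\alpha[e_i]\alpha[e_j']$. If both eigenvalues are positive, then the left-hand side is $O(\gamma^2)$. If neither is, then $t_{ij}=0$. If $\lambda_i>0\ge\lambda_j'$, then the claim follows from $t_{ij}|\lambda_j'|\le\lambda_i$. The last case is symmetric.

By \eqref{Eq:dM}, we thus have that $|e_i^TD_+e_j'|\lesssim\epsilon\sqrt{\alpha[e_i]\alpha[e_j']}$. Since the two bases diagonalize $\alpha(z)$ and $\alpha(c)$, expanding $v$ in each of them gives $D_+=O(\epsilon\alpha)$. In the same way, $D_-=O(\epsilon\beta)$.

Let $z'=c+P(z-c)$, so that $\Hs{u_c}(z)=PM(z')P$. Then,
\begin{equation}\label{Eq:Three}
Z_c(z)=(D_+-PD_+P)+PD_-P+P(M(z)-M(z'))P.
\end{equation}
By the choice of $P$, we have that $\alpha[Pv]\lesssim\alpha[v]$ and $\alpha[P^\perp v]+\beta[Pv]\lesssim\gamma|v|^2$. Hence, each of the three terms in \eqref{Eq:Three} is $O(\epsilon\alpha)$. Since $\|\alpha\|+\|\beta\|\lesssim m$, the first two also have norm $O(\epsilon\sqrt{\gamma m})$. For the third one, let $y=z-z'$, which satisfies $y=P^\perp y$. The symmetry of the third derivatives of $F$ and \eqref{Eq:dM} give, along the segment $[z',z]$,
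\[
|\partial_yM[Pv]|=|(Pv)^T(\partial_{Pv}M)\,y|\lesssim\epsilon\sqrt{\gamma m}\,|v|^2.\qedhere
\]
\end{proof}

Next, we take a fixed $\mathbb Z^d$-periodic triangulation, scale it by $h$, and translate it. Let $\mathcal I$ be the associated piecewise-linear interpolation. For a facet $S$ of the triangulation, the jump of the normal derivative of $\mathcal Iw$ is $\sum_yb_{S,y}w(y)$. Here, $y$ ranges over the vertices of the two adjacent simplices, $b_{S,y}=O(1/h)$, and the sum vanishes for affine $w$. With $x_S$ the barycenter of $S$, we define for continuous symmetric fields $G$
\[
\mathcal J_S(G)=\sum_yb_{S,y}\int_0^1(1-s)\,G(x_S+s(y-x_S))[y-x_S]\dd s.
\]
By Taylor's formula, the jump of $\mathcal Iw$ is $\mathcal J_S(\Hs w)$. Moreover, $|\mathcal J_S(G)|\lesssim h\sup\|G\|$, the supremum being over the two simplices.

\begin{lemma}\label{Lem:Shift}
If $G$ has compact support, then the translation can be chosen so that $\sum_S|S|\,\mathcal J_S(G)\le\int\Tr G$.
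\end{lemma}
\begin{proof}
Let $\bar G=\int G$. The average of the sum over all translations in $[0,h)^d$ is $h^{-d}\sum_{S\bmod h\mathbb Z^d}|S|\,\mathcal J_S(\bar G)$. This is the mean of $\Delta\mathcal Iq$ over a period, where $q(x)=\frac12\bar G[x]$. Since $\mathcal Iq-q$ is periodic, this mean is $\Tr\bar G$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Prop:Disc}]
Let $\zeta\in C_c^\infty(\Omega_{2\tau};[0,1])$ be equal to $1$ on $\Omega_{3\tau}$, with $|\nabla^j\zeta|\lesssim\varrho^{-j}$ for $j=1,2$. We fix the triangulation by applying Lemma \ref{Lem:Shift} to $\zeta(M_++M_-)$. We set $\kappa=(\log\Lambda)^{-1/2}$ and proceed in five steps.

\textbf{Step 1: Chains of Balls.} To $c_1\in\overline{\Omega_{2\tau}}$, we attach the numbers
\[
r_k=\Lambda^{-k-1}\delta,\qquad n=\max\{k:r_k\ge\Lambda h\},\qquad\theta=\Lambda^5\omega m+\Lambda^{-2}\gamma.
\]
Here and in Step 2, $\delta,\omega,m,\gamma,\alpha$ are evaluated at $c_1$. By \eqref{Eq:Scales}, $1\le n\le\kappa^2\Lambda$ and $\theta\lesssim m$.

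We select points $c_1\in\overline{\Omega_{2\tau}}$ one at a time, each outside the balls $\mathcal B(c_1,r_1)$ of the previous ones, until these balls cover $\overline{\Omega_{2\tau}}$. This gives a finite set $\mathcal N$. Since $\delta$ varies slowly, the balls $\mathcal B(c_1,4r_1)$, $c_1\in\mathcal N$, have bounded overlap. For each $c_1\in\mathcal N$ and $2\le k\le n$, let $\mathcal L_k$ be a translate of $d^{-1/2}r_k\mathbb Z^d$, to be chosen in Step 4. Every point is within $r_k/2$ of $\mathcal L_k$.

A chain is a tuple $\mathbf c=(c_1,\dots,c_n)$, with $c_1\in\mathcal N$ and $c_k\in\mathcal L_k$, such that $O_{\mathbf c}=\bigcap_k\mathcal B(c_k,3r_k)$ is nonempty. There are finitely many chains. In each of them, the balls $\mathcal B_k=\mathcal B(c_k,4r_k)$ are nested.

\textbf{Step 2: Convex Increments.} Fix a chain. Let $R_1=M_+(c_1)+\kappa\gamma$ and, for $k\ge2$,
\[
t_k=\Lambda^3(r_{k-1}/\delta)^2m+\gamma,\qquad R_k=\Lambda^{-1}\min(\alpha,t_k),
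\]
where the minimum truncates the eigenvalues. We define
\begin{align*}
v_1(x)&=u_{c_1}(x)+\tfrac12\Big(\kappa\gamma-\sum_{k=2}^nR_k\Big)[x],\\
v_k(x)&=u_{c_k}(x)-u_{c_{k-1}}(x)+\tfrac12R_k[x],\qquad k\ge2,
\end{align*}
and claim that, for $1\le k\le n$,
\begin{equation}\label{Eq:Convex}
\tfrac12R_k\le\Hs{v_k}\le2R_k\ \text{ on }\mathcal B_k,\qquad s_k:=h^2\|R_k\|\lesssim\theta r_k^2/\Lambda.
\end{equation}
For $k=1$, Lemma \ref{Lem:Pot} gives $\Hs{v_1}-R_1=O((\Lambda^{-2}+n/\Lambda)\alpha)$. This is $O(\kappa R_1)$ because $R_1\ge\kappa\alpha$. Also, $s_1\le2h^2m=2\Lambda^4\omega mr_1^2$.

For $k\ge2$, we have that $\Hs{v_k}=R_k+Z$ with $Z=Z_{c_{k-1}}-Z_{c_k}$. Split $v=v'+v''$ along the eigenvalues of $\alpha$ that are at most $t_k$ and those that exceed it. Then, $\Lambda R_k[v]=\alpha[v']+t_k|v''|^2$. The number $\epsilon=r_{k-1}/\delta$ satisfies $\epsilon\le\Lambda^{-2}$ and $\epsilon\sqrt m\le\Lambda^{-3/2}\sqrt{t_k}$. Since $\gamma\le\alpha$ and $\gamma\le t_k$, Lemma \ref{Lem:Pot} yields
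\[
|Z[v]|\lesssim\epsilon\,\alpha[v']+\epsilon\sqrt{\gamma m}\,\big(|v'||v''|+|v''|^2\big)\lesssim\Lambda^{-1/2}R_k[v].
\]
Finally, $r_k\ge\Lambda h$ gives $s_k\le h^2t_k/\Lambda\le(\Lambda^4\omega m+\Lambda^{-3}\gamma)r_k^2$. This proves \eqref{Eq:Convex}.

We now use the standard approximation of convex functions by tangent planes (cf.\ \cite{Dud}). Choose a maximal subset of $\mathcal B_k$ whose distinct points satisfy $R_k[y-y']\ge s_k$, depending only on $(k,c_1,c_k)$. Let $\mathcal Tv_k$ be the maximum of the tangent planes to $v_k$ at these points. By \eqref{Eq:Convex}, $0\le v_k-\mathcal Tv_k\le s_k$ on $\mathcal B_k$, and the plane at $y$ can be active at $x$ only if $R_k[x-y]\le4s_k$. A packing argument in the norm $R_k[\cdot]^{1/2}$ then shows that only $O(1)$ planes are active on any simplex contained in $\mathcal B_k$. On such a simplex, we also have that $0\le\mathcal Iv_k-v_k\lesssim s_k$.

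Let $w_{\mathbf c}=\sum_k(v_k+\theta|\cdot-c_k|^2)$. The sum telescopes, so that $\Hs{w_{\mathbf c}}=M_+-Z_{c_n}+\kappa\gamma+2n\theta$. Since $r_n<\Lambda^2h$, we have on $\mathcal B_n$ that
\[
\|Z_{c_n}\|\lesssim\Lambda^2\sqrt{\omega\gamma m}\le\Lambda^5\omega m+\gamma/\Lambda.
\]
Therefore,
\begin{equation}\label{Eq:Resid}
\|\Hs{w_{\mathbf c}}-M_+\|\lesssim\kappa\gamma+\Lambda^6\omega m\quad\text{on }\mathcal B_n.
\end{equation}

\textbf{Step 3: Gluing.} Every simplex that meets $O_{\mathbf c}$ lies in $\mathcal B_n$. On $O_{\mathbf c}$, we can thus define
\[
W_{\mathbf c}=\mathcal Iw_{\mathbf c}-\sum_k\mathcal Tv_k=\sum_k\big(\mathcal Iv_k-\mathcal Tv_k+\theta\,\mathcal I|\cdot-c_k|^2\big).
\]
The $k$th term depends only on $c_1,\dots,c_k$. By \eqref{Eq:Convex} and $h\le r_k/\Lambda$, its value at $x$ lies between $\theta|x-c_k|^2$ and $\theta(|x-c_k|^2+Cr_k^2/\Lambda)$. For $x\in\Omega_{2\tau}$, let
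\[
\varphi_+(x)=-\min\{W_{\mathbf c}(x):x\in O_{\mathbf c}\}.
\]
Consider a minimizing chain. We first compare it with a chain that starts at a point of $\mathcal N$ whose ball $\mathcal B(c_1,r_1)$ contains $x$, and that continues with nearest lattice points. By slow variation, the values of $\theta r_1^2$ for the two chains have ratio $1+o(1)$. Hence,
\begin{equation}\label{Eq:First}
|x-c_1|<2r_1,\qquad|\varphi_+(x)|\lesssim m(x)\delta(x)^2.
\end{equation}
For $k\ge2$, replacing $c_k,\dots,c_n$ by nearest lattice points gives
\begin{equation}\label{Eq:Near}
|x-c_k|^2\le\dist(x,\mathcal L_k)^2+Cr_k^2/\Lambda.
\end{equation}
In particular, minimizing chains satisfy $|x-c_k|<2r_k$ for all $k$, whereas $O_{\mathbf c}$ allows $3r_k$. Near any point, $\varphi_+$ is therefore the maximum of a fixed finite family of functions $-W_{\mathbf c}$. It is thus CPWL, and it is locally convex in the interior of each simplex.

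We apply the same construction, with the same chains, to $-F$ to obtain $\varphi_-$. We then set
\[
g=\mathcal IF+\varphi_+-\varphi_-.
\]
By \eqref{Eq:First}, $|g-F|\lesssim(h^2+\delta^2)m\lesssim hm$, which gives the $L_1$ estimate.

\textbf{Step 4: Number of Regions.} Let $T$ be a simplex that meets $\Omega_{3\tau}$. Let $L_T$ be the number of chains such that $\mathcal B(c_1,2r_1)$ meets $T$ and \eqref{Eq:Near} holds at the barycenter of $T$ with a larger constant. Since $\operatorname{diam}T\lesssim r_k/\Lambda$, these chains include all minimizers on $T$, and they all satisfy $T\subset O_{\mathbf c}$.

We translate the lattices independently and uniformly at random. There are $O(1)$ choices of $c_1$. Given $c_1$ and $k$, there are at most $2^d$ choices of $c_k$. There is only one unless the barycenter is within $O(r_k/\Lambda)$ of a wall of the cubic Voronoi tiling of $\mathcal L_k$, an event of probability $O(1/\Lambda)$. Hence,
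\[
\mathbb E\big[L_T^{d+2}\big]\lesssim(1+C/\Lambda)^{\Lambda}\lesssim1,
\]
and we can fix the lattices so that $\sum_TL_T^{d+2}\lesssim h^{-d}$.

On $T$, the kinks of all the relevant functions $\mathcal Tv_k$ lie on $O(\Lambda L_T)$ hyperplanes. These cut $T$ into $O((\Lambda L_T)^d)$ convex cells. On each cell, $\varphi_+$ and $\varphi_-$ are maxima of $L_T$ affine functions, so that $g$ has at most $L_T^2$ convex regions there. The total is $O((\Lambda/h)^d)$.

\textbf{Step 5: Computation of the HTV.} On $\Omega_{2\tau}$, consider the signed measures
\[
\eta_\pm=\Delta\varphi_\pm+\sum_S\mathcal J_S(M_\pm)\,H^{d-1}|_S,
\]
where $S$ ranges over the facets of the triangulation. They satisfy $\Delta g=\eta_+-\eta_-$, and they are nonnegative in the interior of each simplex.

Let $x\in S$ and let $\mathbf c$ be a minimizer at $x$. Near $x$, the function $\varphi_++\mathcal Iw_{\mathbf c}$ lies above the convex function $\sum_k\mathcal Tv_k$, and it touches it at $x$. The jump of its normal derivative at $x$ is therefore nonnegative. By \eqref{Eq:Resid}, the density of $\eta_+$ on $S$ is almost everywhere at least
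\[
\mathcal J_S(M_+-\Hs{w_{\mathbf c}})\ge-Ch(\kappa\gamma+\Lambda^6\omega m).
\]
The same holds for $\eta_-$. We sum over the facets and use slow variation to obtain
\[
\int\zeta\dd|\eta_\pm|\le\int\zeta\dd\eta_\pm+C\int_U(\kappa\gamma+\Lambda^6\omega m).
\]
By \eqref{Eq:First}, $|\varphi_\pm\Delta\zeta|\lesssim m\delta^2/\varrho^2=\omega m$. Moreover, $\zeta$ varies by $O(h/\varrho)=O(\omega)$ on two adjacent simplices. Hence,
\[
\int\zeta\dd\eta_\pm=\sum_S|S|\,\mathcal J_S(\zeta M_\pm)+O\Big(\int_U\omega m\Big).
\]
Theorem \ref{Thm:ACU} and our choice of triangulation now yield
\[
\HTV(g;\Omega_{3\tau})=|\Delta g|(\Omega_{3\tau})\le\int_U\big(\|M\|_{S_1}+C\kappa\gamma+C\Lambda^6\omega m\big).
\]
Since $C\kappa\le1$ for small $h$ and $\|M\|_{S_1}+\gamma=m$, this is the announced bound.
\end{proof}

\section{Proof of Proposition \ref{Prop:Saddle}}\label{App:Saddle}
\begin{proof}
It suffices to work in $\R^d$ and then to rescale and normalize.

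\textbf{Step 1: A Calibrated Function.} We write points as $(x,y)\in\R^{a+1}\times\R^{b-1}$ and set $r=|x|$. Let $q\ge0$ be a smooth convex function that vanishes exactly on $[4,5]$, with $q(3)=q(6)=1$. Let $D(r,y)$ be the distance in $\R^b$ to the smooth convex body $\{q(r)+|y|^2\le1\}$. Where it is positive, $D$ is smooth, and its Hessian in $(r,y)$ is positive semidefinite and annihilates the unit vector $\nu=\nabla D$. Moreover, $\partial_rD$ is nonpositive for $r\le4$, zero for $4\le r\le5$, and nonnegative for $r\ge5$.

Let $\psi$ be smooth and nonincreasing, equal to $1$ on $[0,\frac14]$ and to $0$ on $[\frac74,\infty)$, concave on $[0,\frac54]$, and convex on $[\frac34,\infty)$. Then, $f=\psi(D)$ belongs to $C_c^\infty(\R^d)$. Let $\Pi$ be the projector onto the $a$-dimensional tangent space of the sphere $\{|x|=r\}$, and identify $\R^b$ with the range of $\Pi^\perp$. We have that
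\[
\Hs f=\frac{\psi'(D)\,\partial_rD}r\,\Pi+\psi''(D)\,\nu\nu^T+\psi'(D)\,\nabla^2_{r,y}D,
\]
and the three terms act on orthogonal subspaces.

We choose smooth functions $s_1,s_2$ with values in $[-1,1]$ such that $s_1=1$ for $r\le4$, $s_1=-1$ for $r\ge5$, $s_2=-1$ for $D\le\frac34$, and $s_2=1$ for $D\ge\frac54$. Let $\chi\in C_c^\infty((0,2);[0,1])$ be equal to $1$ on $[\frac14,\frac74]$. Item 1 then holds with
\[
\sigma=\chi(D)\big(s_1(r)\Pi+s_2(D)\nu\nu^T-(\Pi^\perp-\nu\nu^T)\big),
\]
because each transition takes place where the corresponding term of $\Hs f$ vanishes.

Take $D_0$ with $\psi'(D_0)<0$ and $\psi''(D_0)<0$. At a point $z_0$ with $r=3-D_0$ and $y=0$, the Hessian has $a$ positive and $b$ negative eigenvalues. Near $z_0$, Item 1 forces $\sigma=P_+-P_-$.

\textbf{Step 2: Brackets.} Item 1 survives any smooth perturbation of $f$ that is supported near $z_0$ and small in $C^2$, provided that we redefine $\sigma=P_+-P_-$ there. With a first perturbation, we make the eigenvalues $\lambda_1,\dots,\lambda_d$ at $z_0$ distinct. We take the eigenvectors $e_i$ as coordinate axes. A homogeneous cubic in $z-z_0$, cut off at radius $s$, has $C^2$ norm $O(s)$. With a second perturbation, we can therefore prescribe all the third derivatives $f_{ijl}(z_0)$.

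Let $\lambda_i>0>\lambda_j,\lambda_l$. First-order perturbation of the projector gives $e_i^T(\partial_lP_-)e_j=f_{ijl}/(\lambda_j-\lambda_i)$ at $z_0$. Hence,
\[
e_i\cdot[P_-e_l,P_-e_j](z_0)=f_{ijl}\Big(\frac1{\lambda_j-\lambda_i}-\frac1{\lambda_l-\lambda_i}\Big).
\]
The last factor is nonzero for $j\ne l$. The linear map $\bigwedge^2E_-\to E_+$ induced by the bracket, whose range is $V_+$, can thus be prescribed at $z_0$. The map $\bigwedge^2E_+\to E_-$ involves a disjoint set of third derivatives and can be prescribed at the same time. We give both maps maximal rank. This persists near $z_0$ and proves Item 2.
\end{proof}

\section{Proof of Theorem \ref{Thm:Lower}}\label{App:Lower}
\begin{proof}
Let $g\in\Sigma_N$ with $\HTV(g)\le1$. We set $\epsilon=\|g-f^*\|_{L_1}>0$, $w=\nabla g-\nabla f^*$, and $k=k_d$. We may assume that $\epsilon$ is small. Let $\mathcal B$ be a ball such that Item 2 of Proposition \ref{Prop:Saddle} holds on $3\mathcal B$ and
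\begin{equation}\label{Eq:Inj}
|\nabla f^*(x)-\nabla f^*(y)|\ge c_0|x-y|,\qquad x,y\in\mathcal B,
\end{equation}
for some $c_0>0$. (Multiples of a ball are concentric with it.)

\textbf{Step 1: Alignment of the Facets.} The Jacobian $\mathrm Dw$ is a symmetric measure of mass $O(1)$. Mollification at scale $\sqrt\epsilon$ changes $w$ by $O(\sqrt\epsilon)$ in $L_1(2\mathcal B)$, and the mollified field has norm $O(\epsilon/\sqrt\epsilon)$. Hence, $\|w\|_{L_1(2\mathcal B)}\lesssim\sqrt\epsilon$.

By Theorem \ref{Thm:ACU} and Item 1 of Proposition \ref{Prop:Saddle}, the facets of $g$ satisfy
\[
\sum_S\int_S\big(|j_S|-j_S\,\sigma[\nu_S]\big)\dd H^{d-1}\le\langle\Hs{f^*-g},\sigma\rangle\lesssim\epsilon.
\]
The integrand is nonnegative. On $2\mathcal B$, it equals $2|j_S||P_\mp\nu_S|^2$ when $\pm j_S>0$, so that it dominates $|j_S||P_+\nu_S|^2|P_-\nu_S|^2$. Since $P_+\Hs{f^*}P_-=0$, the Cauchy-Schwarz inequality gives
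\begin{equation}\label{Eq:Xi}
\Xi(2\mathcal B)\lesssim\sqrt\epsilon,\qquad\text{where }\ \Xi=|P_+\,\mathrm Dw\,P_-|+|w|\dd x.
\end{equation}

\textbf{Step 2: Regularity Along $V$.} We use H\"ormander's commutators of flows \cite{Hor}. Let $t$ be small and let $Q\subset\mathcal B$ be a ball of radius $\sqrt t$ and center $x_Q$. We claim that, for $e\in V(x_Q)$ with $|e|\le t$,
\begin{equation}\label{Eq:Sub}
\int_{5Q}|w(x+e)-w(x)|\dd x\lesssim\sqrt t\,\Xi(CQ)+t^{3/2}|\mathrm Dw|(CQ).
\end{equation}
It is enough to prove this for smooth fields $w$ with a symmetric Jacobian. Indeed, mollification at scale $s$ commutes with multiplication by $P_\pm$ up to an error of mass $O(s)$.

Let $(Y_j)$ be a smooth frame of $E_-$. Since $V\subset E_-+V_+$ and the ranks are constant, $e$ is a combination of the vectors $Y_j(x_Q)$ and $[Y_j,Y_l](x_Q)$ with coefficients $O(t)$. The commutator of the flows of $Y_j$ and $Y_l$ at time $s$ is $x+s^2[Y_j,Y_l](x)+O(s^3)$. There is thus a composition $\Phi$ of $O(1)$ flows of the fields $\pm Y_j$, each for a time $O(\sqrt t)$, such that
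\[
\Phi(x)=x+e+O(t^{3/2}),\qquad\|\mathrm D\Phi(x)-1\|\lesssim\sqrt t,\qquad x\in5Q.
\]
The derivative $\partial_{Y_j}(P_+w)=P_+\mathrm Dw\,P_-Y_j+(\partial_{Y_j}P_+)w$ is dominated by a multiple of the density of $\Xi$. We integrate it along the flows, whose Jacobians are close to $1$, and obtain
\[
\|(P_+w)\circ\Phi-P_+w\|_{L_1(5Q)}\lesssim\sqrt t\,\Xi(CQ).
\]
For $0\le s\le1$, the maps $x\mapsto(1-s)\Phi(x)+s(x+e)$ are injective on $5Q$, with Jacobians close to $1$. Replacing $\Phi(x)$ by $x+e$ therefore costs $O(t^{3/2})\int_{CQ}(|\mathrm Dw|+|w|)$. This proves \eqref{Eq:Sub} for $P_+w$. For $P_-w$, we use a frame of $E_+$, the inclusion $V\subset E_++V_-$, and the fact that $P_-\mathrm Dw\,P_+$ is the transpose of $P_+\mathrm Dw\,P_-$.

\textbf{Step 3: A Large Good Set.} Let $t=K\epsilon$, where the constant $K$ is chosen below. We take disjoint balls $Q\subset\mathcal B$ of radius $\sqrt t$ and total volume at least $c_1$, with $c_1>0$ independent of $t$. For each $Q$, let $\bar w$ be the mollification of $w$ at scale $t$ along the subspace $V(x_Q)$. Let $\mathrm D_V\bar w$ be its derivative along this subspace. (If $k=0$, then $\bar w=w$ and the terms with $\mathrm D_V$ are omitted.) The balls $CQ$ lie in $2\mathcal B$ and have bounded overlap. Hence, \eqref{Eq:Xi} and \eqref{Eq:Sub} give
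\[
\sum_Q\int_{5Q}\big(t^{-1}|w-\bar w|+|\mathrm D_V\bar w|\big)\lesssim K^{-1/2}+\sqrt t.
\]
Let $\mathcal M$ be the Hardy-Littlewood maximal function of $\mathbf 1_{5Q}|\mathrm D_V\bar w|$, taken within the planes parallel to $V(x_Q)$. For $x,y\in Q$ in the same plane, we have the pointwise inequality \cite{BH}
\begin{equation}\label{Eq:Haj}
|\bar w(x)-\bar w(y)|\le C_1|x-y|\big(\mathcal M(x)+\mathcal M(y)\big).
\end{equation}
We call $x\in Q$ good if it lies in the interior of a region of $g$ and
\[
|w(x)|\le\sqrt t,\qquad|w(x)-\bar w(x)|\le t,\qquad\mathcal M(x)\le c_0/(4C_1).
\]
By Markov's inequality, the weak $(1,1)$ bound for the maximal function \cite[Chapter I]{Ste}, and Fubini's theorem, the other points have total measure $O(K^{-1/2}+\sqrt t)$. We fix $K$ so large that, for all small $\epsilon$, the good points have measure at least $c_1/2$.

\textbf{Step 4: Counting the Gradients.} Let $x,y$ be good points with $\nabla g(x)=\nabla g(y)$. By \eqref{Eq:Inj},
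\[
c_0|x-y|\le|w(x)-w(y)|\le2\sqrt t.
\]
The good points with a given gradient thus lie in $O(1)$ balls $Q$. If $x$ and $y$ also belong to the same $Q$ and to the same plane, then \eqref{Eq:Haj} gives $c_0|x-y|\le2t+\frac{c_0}2|x-y|$, so that $|x-y|\lesssim t$. By Fubini's theorem, the good points with a given gradient have measure $O(t^kt^{(d-k)/2})$. Since $g$ has at most $N$ gradients, we conclude that $N\epsilon^{(d+k)/2}\gtrsim1$. The two-sided estimate then follows from Theorem \ref{Thm:Upper}.
\end{proof}

\end{document}
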